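\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\res}{\operatorname{res}}

\title{Convergence of the FEAST algorithm with oblique projection from a complex random start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FEAST algorithm with oblique projection computes the eigenvalues of a regular pencil $zB-A$ inside a contour. Yin, Chan and Yeung proved that its projected problem reproduces these eigenvalues when the search space is exactly the desired subspace. In practice the contour integral is replaced by a quadrature rule and the search space is larger, so spurious Ritz values occur. We extend their theorem to this situation, in exact arithmetic, for a complex Gaussian starting matrix, and for iteration numbers not below the index of the infinite eigenvalue. With probability at least $1-\delta$, if the search space is close enough to the root subspace of an eigenvalue, then the Ritz subspace is optimal up to an explicit factor and the other Ritz values stay away from that eigenvalue. The factor does not depend on the quadrature rule or on the iteration number. It is polynomial in the dimensions, $1/\delta$ and a condition number, with degree proportional to the size of the largest Jordan block of the eigenvalue. Consequently, for almost every complex starting matrix with $t$ columns, each eigenvalue whose filter value exceeds the $(t+1)$st in modulus is found with its full multiplicity, and we determine the exact geometric rate of its Ritz subspace. We do not assume diagonalizability, a nonsingular $B$, a gap between the $t$th and $(t+1)$st filter values, or separation of the Ritz values. With a real starting matrix the algorithm can fail with probability one.
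\end{abstract}

\section{Introduction}
Let $A,B\in\C^{n\times n}$ form a regular pencil, that is, $\det(zB-A)\not\equiv0$. We study the computation of the eigenvalues of
\begin{equation}\label{eq:gep}
A{\bf x}=\lambda B{\bf x}
\end{equation}
that are enclosed by a given contour $\Gamma$, and of the associated subspaces.

Contour-integral methods are well suited to this task, because their main cost is a set of independent linear systems. Two early examples are the method of Sakurai and Sugiura \cite{SS} and Polizzi's FEAST algorithm \cite{Pol}. For Hermitian definite pencils, Tang and Polizzi \cite{TP} analyzed FEAST as a subspace iteration with a rational filter $\rho$. Yin, Chan and Yeung \cite{YCY} extended the algorithm to all regular pencils by pairing the search space $\mathcal U$ with the test space $B\mathcal U$. Their main theorem says that the projected problem has exactly the $s$ desired eigenvalues and their eigenspaces. It assumes that the integral is exact and that $\dim\mathcal U=s$.

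The implemented algorithm uses a quadrature rule and $t\ge s$ starting vectors. Order the eigenvalues so that $|\rho(\lambda_1)|\ge|\rho(\lambda_2)|\ge\cdots$. It is well understood that the distance from an eigenvector for $\lambda$ to the $k$th search space decays like $|\rho(\lambda_{t+1})/\rho(\lambda)|^k$; see \cite[Theorem 5.2]{Saad} and, for contour-integral methods, \cite{IDS,Yin}. This does not imply that the computed eigenvectors converge. One of the $t-s$ additional Ritz values may come close to $\lambda$ and spoil the Ritz vector.

Earlier work deals with this difficulty in three ways. The first is to assume that it does not occur. Jia and Stewart \cite{JS} prove convergence of Ritz vectors and Ritz subspaces under a uniform separation condition on the Ritz values. The second is to assume a gap $|\rho(\lambda_t)|>|\rho(\lambda_{t+1})|$, so that the whole search space tends to an invariant subspace. This is Stewart's hypothesis \cite{St76}, and the recent analysis of Zhao \cite{Zhao} assumes that all moduli are distinct. For a real pencil and a rule symmetric about the real axis, the gap vanishes whenever $t$ splits a conjugate pair. The third is to change the test space. Yin \cite{Yin} takes a random one, and Shao \cite{Shao} proves that an independent complex Gaussian test space extracts a simple eigenpair quasi-optimally from any sufficiently accurate subspace. For the non-Hermitian variants of FEAST in \cite{TKP,KPT}, rates for the computed eigenpairs are stated in \cite{TKP} without proof, for nonsingular $B$ and diagonalizable $B^{-1}A$.

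We show that none of these three measures is needed if the starting matrix is complex Gaussian. Theorem~\ref{thm:main} extends the theorem of \cite{YCY} to inexact projectors and larger search spaces, keeping the test space $B\mathcal U$ and allowing any Jordan structure. Its constants are explicit and are the same for every filter. Theorem~\ref{thm:rate} deduces almost sure convergence for each eigenvalue with $|\rho(\lambda)|>|\rho(\lambda_{t+1})|$, and Corollary~\ref{cor:stop} justifies the detection of spurious Ritz values by their residuals. The case $B=I$ covers ordinary non-Hermitian subspace iteration with the Rayleigh--Ritz procedure. As far as we know, the results are new in that case too. They all refer to exact arithmetic.

The main tool is a lower bound for the smallest singular value of a matrix compressed to a filtered Gaussian subspace (Lemma~\ref{lem:key}). The closest result is due to Shah \cite[Proposition 3.3]{Shah}, who treats uniformly distributed subspaces as a first step toward those produced by eigensolvers. A filtered subspace can be arbitrarily far from uniformly distributed. The new point is that the bound survives, uniformly in the filter, because the filter commutes with the matrix.

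Section 2 recalls the algorithm and reduces it to a standard eigenproblem. Section 3 shows that real starting matrices can fail and proves the main theorem. Section 4 treats the convergence rate and the stopping test. Section 5 examines the sharpness of the separation bound.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j(X)$ for the $j$th largest singular value, and $\cond(X)=\|X\|\|X^{-1}\|$. The orthogonal projector onto a subspace $\W$ is $\Pi_\W$, and $\sin(\K,\W)=\|(I-\Pi_\W)\Pi_\K\|$. This quantity is symmetric when $\dim\K=\dim\W$. A matrix is called \emph{Gaussian} if its entries are independent standard complex normal variables, so that their squared moduli are exponential with mean one. Eigenvalues and Ritz values are counted with algebraic multiplicity.

\section{The FEAST algorithm with oblique projection}
By the Weierstrass theorem \cite{Gan}, there are nonsingular $S$ and $T$ with
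\begin{equation}\label{eq:weier}
TAS=\begin{bmatrix}J&0\\0&I_{n-d}\end{bmatrix},\qquad
TBS=\begin{bmatrix}I_d&0\\0&N\end{bmatrix},
\end{equation}
where $J$ carries the $d$ finite eigenvalues and $N$ is nilpotent. Let $k_0$ be the least positive integer with $N^{k_0}=0$, with $k_0=1$ if $B$ is nonsingular. Let $S_1$ consist of the first $d$ columns of $S$, and $R_1$ of the first $d$ rows of $S^{-1}$. Then $AS_1=BS_1J$, and $BS_1$ has rank $d$.

\subsection{The exact projector}
Suppose that the positively oriented simple closed curve $\Gamma$ encloses $s\ge1$ eigenvalues and passes through none. Put
\[
Q=\frac1{2\pi\sqrt{-1}}\oint_\Gamma(zB-A)^{-1}B\,dz .
\]
For a basis $U$ of a search space, the projected problem of \cite{YCY} is
\begin{equation}\label{eq:proj}
(BU)^*AU\,{\bf y}=\theta\,(BU)^*BU\,{\bf y}.
\end{equation}
We call $\theta$ a Ritz value and $U{\bf y}$ a Ritz vector.

\begin{theorem}[{\cite[Theorem 3.2]{YCY}}]\label{thm:ycy}
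Let $U=QY$, where $Y\in\mathbb R^{n\times s}$ has independent entries with a common continuous distribution. Almost surely, the Ritz values are the $s$ eigenvalues inside $\Gamma$, and $U$ maps each eigenspace of (\ref{eq:proj}) onto the corresponding eigenspace of (\ref{eq:gep}).
\end{theorem}

\subsection{The computed iteration}
A quadrature rule with weights $w_j$, and with nodes $z_j$ that are not eigenvalues, replaces $Q$ by
\[
F=\sum_{j=1}^q w_j(z_jB-A)^{-1}B,\qquad\mbox{with filter}\quad
\rho(z)=\sum_{j=1}^q\frac{w_j}{z_j-z}.
\]
For instance, the trapezoidal rule on the unit circle, with $z_j^q=-1$ and $w_j=z_j/q$, gives $\rho(z)=1/(1+z^q)$. Ritz pairs are judged by the residual
\[
\res(\theta,{\bf x})=\frac{\|A{\bf x}-\theta B{\bf x}\|}{\|A{\bf x}\|+\|B{\bf x}\|}.
\]

\begin{algorithm}\label{alg}
The iteration of \cite[Algorithm 3]{YCY}, with an $n\times t$ starting matrix $Y$.
\end{algorithm}
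\begin{tabbing}
x\=xxx\=xxx\=\kill
\>1.\>Set $U_0=Y$. For $k=1,2,\ldots$\\
\>2.\>\>Compute an orthonormal basis $U_k$ of $\spn\{FU_{k-1}\}$.\\
\>3.\>\>Solve (\ref{eq:proj}) with $U=U_k$.\\
\>4.\>\>Accept the Ritz pairs inside $\Gamma$ whose residual is below the tolerance.\\
\>5.\>\>Stop if $s$ pairs are accepted.
\end{tabbing}

By (\ref{eq:weier}), $S^{-1}FS$ is block diagonal. Its first block is $\rho(J)$, and its second is $N$ times a polynomial in $N$. Hence $F^k=S_1\rho(J)^kR_1$ for $k\ge k_0$. We therefore consider all search spaces of the form
\begin{equation}\label{eq:U}
\mathcal U=\spn\{S_1\varphi(J)R_1Y\},
\end{equation}
where $\varphi$ is analytic near the finite eigenvalues and does not depend on $Y$. The choice $\varphi=\rho^k$, $k\ge k_0$, gives the $k$th step of Algorithm~\ref{alg}. The indicator function of the interior of $\Gamma$ gives $\spn\{QY\}$.

It is convenient to change coordinates. Let $BS_1=OC_0$ be a thin QR factorization, and put
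\[
M=C_0JC_0^{-1},\qquad Z=C_0R_1Y .
\]
The map ${\bf x}\mapsto{\bf w}=O^*B{\bf x}$ is an isomorphism of $\spn\{S_1\}$ onto $\C^d$, and $B{\bf x}=O{\bf w}$, $A{\bf x}=OM{\bf w}$. It sends $\mathcal U$ to
\begin{equation}\label{eq:W}
\W=\spn\{\varphi(M)Z\}.
\end{equation}
If $V$ is an orthonormal basis of $\W$ and $U$ is its preimage, then $(BU)^*BU=I$ and $(BU)^*AU=V^*MV$. So (\ref{eq:proj}) is the Rayleigh--Ritz problem for $M$ on $\W$. For $\|{\bf w}\|=1$,
\begin{equation}\label{eq:res}
\frac{\|M{\bf w}-\theta{\bf w}\|}{1+\|M\|}\le\res(\theta,{\bf x})\le\|M{\bf w}-\theta{\bf w}\| .
\end{equation}
From now on we use these coordinates. Sines of angles in the original coordinates differ from ours by at most the condition number of $B$ restricted to $\spn\{S_1\}$.

Finally, factor $C_0R_1=LO'$, where $L$ is $d\times d$ and nonsingular and $O'$ has orthonormal rows. If $Y$ is Gaussian, then
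\begin{equation}\label{eq:Z}
Z=L\Omega,\qquad \Omega=O'Y\ \mbox{Gaussian of size}\ d\times t.
\end{equation}
We set $\kappa=\cond(L)$, which equals $\cond(B)$ when $B$ is nonsingular.

\section{Ritz pairs from an inexact projector}
The starting matrix in \cite{YCY} is real. This is harmless in Theorem~\ref{thm:ycy}, but not in Algorithm~\ref{alg}. The next example builds on Shah's remark that skew-symmetric matrices obstruct bounds for real compressions \cite[Section 1.3]{Shah}.

\vspace{2mm}\noindent
\textsc{Example 3.1}: Let $B=I$, and let $A$ be real and skew-symmetric, of odd order $n\ge3$ and rank $n-1$. Suppose that its nonzero eigenvalues have modulus at least $2$. Let $\Gamma$ be the unit circle and $\rho(z)=1/(1+z^q)$ with $q\ge2$. Then $s=1$, the desired eigenvector is a real unit vector ${\bf x}$, and $\rho(0)=1$ strictly dominates all other filter values. Let $t<n$ be even, and let $Y$ be real, with independent continuously distributed entries.

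The matrix $G=\rho(A)^k$ is real and nonsingular, so $G^TAG$ is skew-symmetric of rank $n-1\ge t$. Its canonical form shows that $\det(Y^TG^TAGY)$ is a nonzero polynomial in $Y$. Almost surely, therefore, no Ritz value is zero at any step. Let $V$ be a real orthonormal basis of the search space, and let $V^TAV{\bf y}=\theta{\bf y}$ with $\|{\bf y}\|=1$. Skew-symmetry gives $\theta\,{\bf y}^T{\bf y}=0$. Hence the Ritz vector ${\bf u}=V{\bf y}$ is orthogonal to $\bar{\bf u}$. Since $|{\bf x}^*{\bf u}|=|{\bf x}^*\bar{\bf u}|$, Bessel's inequality yields $|{\bf x}^*{\bf u}|^2\le1/2$.

Thus every Ritz vector at every step makes an angle of at least $\pi/4$ with ${\bf x}$. As $A$ is normal, $\|A{\bf u}-\theta{\bf u}\|\ge1/\sqrt2$ whenever $|\theta|<1$. For small tolerances, Algorithm~\ref{alg} almost surely never accepts a pair.

\vspace{2mm}
We now take $Y$ complex Gaussian. We begin with three elementary estimates.

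\begin{lemma}\label{lem:gauss}
Let $\omega$ be a Gaussian vector and $\Omega$ a Gaussian matrix.
\begin{enumerate}
\item[(a)] If $C\ne0$ and $\alpha>0$, then $\Prob(|\omega^*C\omega|\le\alpha\|C\|_F)\le3\alpha$.
\item[(b)] For fixed $C_1,C_2$ and $\ell>0$, $\Prob(\|C_1\Omega C_2\|_F^2>\ell\|C_1\|_F^2\|C_2\|_F^2)\le2e^{-\ell/2}$.
\item[(c)] If $\Omega$ is $r\times r$ and $0<\alpha\le1$, then $\mathbb E\min\{1,\alpha\|\Omega^{-1}\|_F^2\}\le r\alpha(2+\log(1/\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): Write $C=H_1+\sqrt{-1}H_2$ with $H_1,H_2$ Hermitian. One of them, say $H$, has $\|H\|_F\ge\|C\|_F/\sqrt2$, and $|\omega^*C\omega|\ge|\omega^*H\omega|$. Diagonalizing $H$ shows that $\omega^*H\omega$ is a real linear combination of independent exponential variables. It therefore has a log-concave density, and its variance is $\|H\|_F^2$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5(a)]{LV}. The probability is thus at most $2\sqrt2\,\alpha$.

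(b): We may assume $C_1,C_2\ne0$. By their singular value decompositions, $\xi=\|C_1\Omega C_2\|_F^2/(\|C_1\|_F^2\|C_2\|_F^2)$ is a convex combination of exponential variables with mean one. Jensen's inequality gives $\mathbb Ee^{\xi/2}\le2$, and Markov's inequality gives the claim.

(c): We have $\|\Omega^{-1}\|_F^2=\sum_{i=1}^r1/\xi_i$, where $\xi_i$ is the squared distance from the $i$th column to the span of the others. Each $\xi_i$ is exponential with mean one, so
\[
\mathbb E\min\{1,\alpha/\xi_i\}\le\alpha+\alpha\int_\alpha^\infty\frac{e^{-x}}x\,dx\le\alpha(2+\log(1/\alpha)).
\]
Summing over $i$ completes the proof.
\end{proof}

The following lemma is the core of the paper. Its bound does not involve the filter $G$. Steps 1 and 4 of the proof adapt the Schur complement argument of \cite[Sections 2 and 3]{Shah}. The elimination in Step 3 comes from the analysis of the randomized range finder \cite{HMT}.

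\begin{lemma}\label{lem:key}
Let $D,G,L\in\C^{d\times d}$, where $D$ and $L$ are nonsingular, $DG=GD$, and $\rank(G)\ge p\ge1$. Let $\Omega$ be a $d\times p$ Gaussian matrix, let $V$ be an orthonormal basis of $\spn\{GL\Omega\}$, and let $0<\delta<1$. With probability at least $1-\delta$, the matrix $V^*DV$ is nonsingular and
\[
\|(V^*DV)^{-1}\|\le10^4\,\|D^{-1}\|\cond(D)^2\cond(L)^3\,\frac{p^4\sqrt d}{\delta}\log^3\frac{80p}\delta .
\]
\end{lemma}

\begin{proof}
Put $\hat D=L^{-1}DL$, so that $D(GL)=(GL)\hat D$. Take a singular value decomposition $GL=U_0\Sigma V_0^*$, and replace $D$, $\hat D$, $\Omega$ by $U_0^*DU_0$, $V_0^*\hat DV_0$, $V_0^*\Omega$. We may then assume that $V$ spans the columns of $W=\Sigma\Omega$, and that
\begin{equation}\label{eq:comm}
D\Sigma=\Sigma\hat D,\qquad\|\hat D^{\pm1}\|\le\cond(L)\|D^{\pm1}\| .
\end{equation}
Here $\Sigma={\rm diag}(\sigma_1,\ldots,\sigma_d)$ with $\sigma_p>0$, so $W$ has rank $p$ almost surely. Define
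\[
\tau=\sum_{j\ge p}\sigma_j^2,\qquad C=\Sigma^2\hat D,\qquad K=W^*DW=\Omega^*C\Omega .
\]
Write $\Omega=[\omega,\Omega']$, where $\omega$ is the first column. For $p=1$, terms that contain an empty block are zero.

\emph{Step 1: one entry of $K^{-1}$.} Suppose that $K'=\Omega'^*C\Omega'$ is nonsingular. Its Schur complement in $K$ is $\omega^*C'\omega$, where
\[
C'=C-C\Omega'K'^{-1}\Omega'^*C
\]
does not depend on $\omega$. The rank of $C-C'$ is at most $p-1$, and $\sigma_j(C)\ge\sigma_j^2/\|\hat D^{-1}\|$. The Eckart--Young theorem and the Cauchy--Schwarz inequality give
\[
\|C'\|_F\ge\frac{(\sum_{j\ge p}\sigma_j^4)^{1/2}}{\|\hat D^{-1}\|}\ge\frac\tau{\sqrt d\,\|\hat D^{-1}\|}>0 .
\]
By Lemma~\ref{lem:gauss}(a), $\omega^*C'\omega\ne0$ almost surely. Induction on the number of columns shows that $K'$ and $K$, and hence $V^*DV$, are almost surely nonsingular. Since $(K^{-1})_{11}=1/(\omega^*C'\omega)$, the same lemma gives, for $y>0$,
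\begin{equation}\label{eq:entry}
\Prob\big(|(K^{-1})_{11}|\ge y\mid\Omega'\big)\le\frac{3\sqrt d\,\|\hat D^{-1}\|}{\tau y}.
\end{equation}

\emph{Step 2: passing to the orthonormal basis.} Consider the oblique projector
\[
E=DWK^{-1}W^*=DV(V^*DV)^{-1}V^*.
\]
Clearly $\|(V^*DV)^{-1}\|\le\|D^{-1}\|\|E\|$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\spn\{W\}^\perp$ and $\spn\{DW\}^\perp$. From $W^*(I-E)=0$ and $(I-E)DW=0$ we obtain
\[
I-E=\Pi(I-E)\Pi'=\Pi\Pi'-(\Pi DW)K^{-1}(\Pi'W)^*.
\]
Moreover $\Pi'D(I-\Pi)=0$, so $\Pi'W=\Pi'D\,\Pi D^{-1}W$. Therefore
\begin{equation}\label{eq:E}
\|(V^*DV)^{-1}\|\le\|D^{-1}\|\big(2+\|D\|\,\Xi\,\|K^{-1}\|\big),\qquad
\Xi=\|\Pi DW\|_F\|\Pi D^{-1}W\|_F .
\end{equation}

\emph{Step 3: $\Xi$ is of order $\tau$.} By (\ref{eq:comm}), $D^{\pm1}W=\Sigma Z^\pm$ with $Z^\pm=\hat D^{\pm1}\Omega$. Partition after the first $p-1$ rows:
\[
\Sigma=\begin{bmatrix}\Sigma_1&0\\0&\Sigma_2\end{bmatrix},\qquad
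\Omega'=\begin{bmatrix}\Omega_1\\\Omega_2\end{bmatrix},\qquad
Z^\pm=\begin{bmatrix}Z_1^\pm\\Z_2^\pm\end{bmatrix}.
\]
Then $\|\Sigma_2\|_F^2=\tau$, and $\Omega_1$ is square and almost surely nonsingular. Since $\Pi\Sigma\Omega'=0$, we may subtract $\Sigma\Omega'\Omega_1^{-1}Z_1^\pm$ from $\Sigma Z^\pm$. This removes the first block and gives
\[
\|\Pi\Sigma Z^\pm\|_F\le\|\Sigma_2Z_2^\pm\|_F+\|\Sigma_2\Omega_2\Omega_1^{-1}\|_F\|Z_1^\pm\|_F .
\]
Let $\ell=2\log(80p/\delta)$. By Lemma~\ref{lem:gauss}(b), applied conditionally on $\Omega_1$ in the last case, the five inequalities
\begin{gather*}
\|\Sigma_2Z_2^\pm\|_F^2\le\ell p\tau\|\hat D^{\pm1}\|^2,\qquad
\|Z_1^\pm\|_F^2\le\ell p^2\|\hat D^{\pm1}\|^2,\\
\|\Sigma_2\Omega_2\Omega_1^{-1}\|_F^2\le\ell\tau\|\Omega_1^{-1}\|_F^2
\end{gather*}
hold outside an event of probability at most $10e^{-\ell/2}\le\delta/8$. When they hold,
\begin{equation}\label{eq:Xi}
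\Xi\le\Xi':=2\ell^2p^2\,\tau\cond(\hat D)\big(1+\|\Omega_1^{-1}\|_F^2\big).
\end{equation}
Note that $\Xi'$ depends only on $\Omega'$.

\emph{Step 4: from one entry to the norm.} Let $g\in\C^p$ be Gaussian and independent of $\Omega$, and put $a=g/\|g\|$. Given $\Omega$, we have $|g^*K^{-1}g|>\|K^{-1}\|/6$ with probability at least $1/2$, by Lemma~\ref{lem:gauss}(a). Also $\Prob(\|g\|^2>4p)\le1/4$. So $|a^*K^{-1}a|\ge\|K^{-1}\|/(24p)$ with conditional probability at least $1/4$.

Multiply $\Omega$ on the right by a unitary matrix that depends only on $a$ and has first column $a$. This preserves the law of $\Omega$, leaves $\Xi$ unchanged, and turns $(K^{-1})_{11}$ into $a^*K^{-1}a$. Hence
\begin{equation}\label{eq:rot}
\Prob\big(\Xi\|K^{-1}\|>y\big)\le4\,\Prob\Big(\Xi\,|(K^{-1})_{11}|>\frac y{24p}\Big).
\end{equation}
Choose
\[
\alpha=\frac\delta{8p\ell},\qquad
y=\frac{144\,\ell^2p^3\sqrt d\,\cond(\hat D)\|\hat D^{-1}\|}\alpha .
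\]
The factors $\tau$ in (\ref{eq:entry}) and (\ref{eq:Xi}) cancel. By Lemma~\ref{lem:gauss}(c), the probability on the right of (\ref{eq:rot}) is at most
\[
\frac\delta8+\mathbb E\min\big\{1,\alpha(1+\|\Omega_1^{-1}\|_F^2)\big\}
\le\frac\delta8+p\alpha\Big(2+\log\frac1\alpha\Big)\le\frac\delta4 .
\]
The last step uses $2+\log(1/\alpha)\le\ell/2+\log\ell\le\ell$. Thus $\Xi\|K^{-1}\|\le y$ with probability at least $1-\delta$. By (\ref{eq:comm}),
\[
\|D\|\,y\le9216\cond(D)^2\cond(L)^3\,\frac{p^4\sqrt d}\delta\log^3\frac{80p}\delta ,
\]
and (\ref{eq:E}) finishes the proof.
\end{proof}

Now fix a finite eigenvalue $\lambda$. Let $m$ be its algebraic multiplicity and $\nu$ the size of its largest Jordan block. We assume $m<d$; otherwise, for $t\ge m$ and $\varphi(\lambda)\ne0$, we have $\W=\C^d$ almost surely and the Ritz pairs are exact. Let $\K=\ker(M-\lambda I)^\nu$ be the root subspace and $P$ the spectral projector of $M$ onto $\K$. Choose a unitary matrix $[X,X_\perp]$ with $\spn\{X\}=\K$, and put $M_1=X^*MX$ and $M_2=X_\perp^*MX_\perp$. The matrix $M_2-\lambda I$ is nonsingular. Define
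\begin{gather}
\mu=\|M-\lambda I\|,\qquad\chi=\kappa\,\|P\|\,\mu\,\|(M_2-\lambda I)^{-1}\|\ge1,\nonumber\\
\beta=10^5\,\chi^3\,\frac{t^4\sqrt n}\delta\log^3\frac{80t}\delta .\label{eq:beta}
\end{gather}
None of these numbers depends on $\varphi$. The \emph{Ritz subspace} of a set of Ritz values is $V$ times the corresponding spectral subspace of $V^*MV$.

\begin{theorem}\label{thm:main}
Let $zB-A$ be regular, and let $\lambda$ be as above. Let $Y$ be an $n\times t$ Gaussian matrix with $t\ge m$, let $\varphi(\lambda)\ne0$, and let $0<\delta<1$. For the search space (\ref{eq:W}), put
\[
\varepsilon=\sin(\K,\W),\qquad\eta=\beta^\nu\|P\|\,\varepsilon .
\]
There is an event of probability at least $1-\delta$ on which $\eta\le\beta^{-\nu}$ implies the following.
\begin{enumerate}
\item[(a)] There are $m$ Ritz values $\theta_1,\ldots,\theta_m$ with
\[
|\theta_i-\lambda|\le\mu\,\eta^{1/\nu}\le\frac\mu\beta,\qquad
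\Big|\frac1m\sum_{i=1}^m\theta_i-\lambda\Big|\le\mu\,\eta .
\]
Every other Ritz value $\theta$ satisfies $|\theta-\lambda|\ge8\mu/\beta$.
\item[(b)] The Ritz subspace $\tilde\K$ of $\theta_1,\ldots,\theta_m$ has a basis $\tilde X$ with $\Pi_\W M\tilde X=\tilde X\tilde M$, where
\[
\|\tilde X-X\|\le\eta,\qquad\|\tilde M-M_1\|\le\mu\,\eta .
\]
In particular, $\varepsilon\le\sin(\K,\tilde\K)\le\beta^\nu\|P\|\,\varepsilon$.
\item[(c)] Every unit Ritz vector ${\bf w}$ belonging to $\theta_i$ satisfies $\|M{\bf w}-\theta_i{\bf w}\|\le2\mu\,\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=\varphi(M)$. Since $\varphi(\lambda)\ne0$, $G$ is invertible on $\K$ and $\rank(G)\ge m$. If $t>\rank(G)$, then almost surely the first $\rank(G)$ columns of $GZ$ already span $\W$. We discard the others and keep the value of $\beta$. So we may assume that $\dim\W=t\le\rank(G)$. Replacing $M$ by $(M-\lambda I)/\mu$ and keeping $G$, we may also assume $\lambda=0$ and $\|M\|=1$. Put $p=t-m$ and $b=\beta/9$. If $p=0$, the subspace $\W_2$ and the matrices $V_2$, $H_2$ and $R$ below are empty.

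\emph{Step 1: the part of $\W$ that carries the other Ritz values.} Take a unitary matrix $[O_1,O_2]$ with $\spn\{O_2\}=L^{-1}\ker P$, where $L$ is as in (\ref{eq:Z}). The Gaussian matrices $O_1^*\Omega$ and $O_2^*\Omega$ are independent, and the first has rank $m$ almost surely. Let $\Theta\in\C^{t\times p}$ be an orthonormal basis of the kernel of $O_1^*\Omega$, chosen as a function of $O_1^*\Omega$. Then $\hat\Omega=O_2^*\Omega\Theta$ is Gaussian, and $Z\Theta=LO_2\hat\Omega$. As $G$ commutes with $P$,
\[
\W_2:=\spn\{GZ\Theta\}\subseteq\W\cap\ker P,\qquad\dim\W_2=p .
\]
Since $\K$ is invariant, $X_\perp^*G=G_2X_\perp^*$ with $G_2=X_\perp^*GX_\perp$. The matrix $G_2$ commutes with $M_2$ and has rank $\rank(G)-m\ge p$. Thus
\[
X_\perp^*\W_2=\spn\{G_2L_2\hat\Omega\},\qquad L_2=X_\perp^*LO_2 .
\]
Each $v\in\ker P$ satisfies $v=(I-P)X_\perp X_\perp^*v$, and $\|I-P\|=\|P\|$ because $P\ne0,I$. Hence $\|X_\perp^*v\|\ge\|v\|/\|P\|$, and $\cond(L_2)\le\kappa\|P\|$.

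Let $V_2$ be an orthonormal basis of $X_\perp^*\W_2$, and let $H_2=V_2^*M_2V_2$. Apply Lemma~\ref{lem:key} to $M_2$, $G_2$ and $L_2$, noting that $\|M_2\|\le1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|H_2^{-1}\|\le b .
\end{equation}
This is the event in the theorem. The rest of the proof is deterministic.

\emph{Step 2: comparison with a block triangular matrix.} The subspace $\W_0=\K\oplus\W_2$ has dimension $t$ and orthonormal basis $V_0=[X,X_\perp V_2]$. If $v\in\W_0$, then $v-Pv\in\W$ and $Pv\in\K$. Hence $\sin(\W_0,\W)\le\|P\|\varepsilon$. Pairing principal vectors gives an orthonormal basis $V$ of $\W$ with $\|V-V_0\|\le\sqrt2\,\|P\|\varepsilon$. Therefore
\[
H:=V^*MV=\begin{bmatrix}M_1+\Delta_{11}&H_{12}\\\Delta_{21}&H_2+\Delta_{22}\end{bmatrix},\qquad
\|\Delta_{ij}\|\le\alpha:=3\|P\|\varepsilon,\qquad\|H_{12}\|\le1 .
\]

\emph{Step 3: block triangularization.} We follow Stewart's Riccati argument \cite{St73}. Since $M_1^\nu=0$, the operator $\mathcal T(R)=H_2R-RM_1$ has the inverse
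\[
\mathcal T^{-1}(C)=\sum_{j=0}^{\nu-1}H_2^{-j-1}CM_1^j .
\]
By (\ref{eq:event}), its norm is at most $\gamma:=\nu b^\nu$. From $\eta\le\beta^{-\nu}$ and $\beta=9b$ we get
\begin{equation}\label{eq:small}
8\gamma^2\alpha\le\frac{24\nu^2}{81^\nu}\le1,\qquad
3\gamma\alpha=\frac{9\nu}{9^\nu}\,\eta\le\frac\eta\nu\le\frac1\beta .
\end{equation}
Consider the continuous map
\[
R\mapsto\mathcal T^{-1}\big(-\Delta_{21}-\Delta_{22}R+R\Delta_{11}+RH_{12}R\big).
\]
If $\|R\|\le2\gamma\alpha$, the image has norm at most $\gamma\alpha(1+4\gamma\alpha+4\gamma^2\alpha)\le2\gamma\alpha$. By Brouwer's theorem there is a fixed point $R$ with $\|R\|\le2\gamma\alpha$. For this $R$,
\[
\begin{bmatrix}I&0\\-R&I\end{bmatrix}H\begin{bmatrix}I&0\\R&I\end{bmatrix}
=\begin{bmatrix}\tilde M&H_{12}\\0&\tilde H_2\end{bmatrix},
\]
where $\tilde M=M_1+\Delta_{11}+H_{12}R$ and $\tilde H_2=H_2+\Delta_{22}-RH_{12}$. By (\ref{eq:small}), both $\|\tilde M-M_1\|$ and $\|\tilde H_2-H_2\|$ are at most $3\gamma\alpha\le\eta/\nu$.

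\emph{Step 4: the three assertions.} (a): Let $\theta_1,\ldots,\theta_m$ be the eigenvalues of $\tilde M$. They are eigenvalues of $H$, so $|\theta_i|\le1$. If $\theta_i\ne0$, then $(\theta_iI-M_1)^{-1}=\sum_{j<\nu}\theta_i^{-j-1}M_1^j$, and
\[
1\le\|(\theta_iI-M_1)^{-1}\|\,\|\tilde M-M_1\|\le\nu|\theta_i|^{-\nu}\cdot\frac\eta\nu .
\]
Thus $|\theta_i|\le\eta^{1/\nu}\le1/\beta$. The bound on the mean follows from ${\rm trace}(\tilde M)={\rm trace}(\tilde M-M_1)$. The other Ritz values are the eigenvalues of $\tilde H_2$. Their moduli are at least $\sigma_{\min}(\tilde H_2)\ge1/b-1/\beta=8/\beta$.

(b): Put $\tilde X=V\left[\begin{smallmatrix}I\\R\end{smallmatrix}\right]$. Then $\Pi_\W M\tilde X=\tilde X\tilde M$. The spectra of $\tilde M$ and $\tilde H_2$ are disjoint, so $\tilde X$ spans $\tilde\K$. Also $\|\tilde X-X\|\le\|V-V_0\|+\|R\|\le3\gamma\alpha\le\eta$, which gives $\sin(\K,\tilde\K)\le\eta$. The lower bound holds because $\tilde\K\subseteq\W$.

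(c): We have ${\bf w}\in\tilde\K$ and $M{\bf w}-\theta_i{\bf w}=(I-\Pi_\W)M{\bf w}$. The vector $M\Pi_\K{\bf w}$ lies in $\K$ and has norm at most one, and $\|{\bf w}-\Pi_\K{\bf w}\|\le\eta$ by (b). So the residual is at most $\varepsilon+\eta\le2\eta$.
\end{proof}

The conclusion of Theorem~\ref{thm:ycy}, for Gaussian $Y$, is the special case of zero error. Indeed, let $\varphi$ be the indicator function of the interior of $\Gamma$ and let $t\ge s$. Then $\dim\W=s$ and $\varepsilon=0$ for every enclosed eigenvalue. As $\delta$ is arbitrary, almost surely $\tilde X=X$ and $\tilde M=M_1$, so multiplicities and eigenspaces are reproduced exactly. In general, part (b) says that the Ritz subspace is as accurate as the search space permits, up to the factor $\beta^\nu\|P\|$. The separation assumed in \cite{JS} is replaced by (\ref{eq:event}), which is proved.

\section{Convergence of the algorithm}
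We return to Algorithm~\ref{alg}, whose $k$th search space is $\W_k=\spn\{\rho(M)^kZ\}$ for $k\ge k_0$. List the finite eigenvalues, with multiplicity, so that
\[
|\rho(\lambda_1)|\ge|\rho(\lambda_2)|\ge\cdots\ge|\rho(\lambda_d)| .
\]
Ties are allowed anywhere. We assume $t<d$, since otherwise $\W_k$ is almost surely invariant and the Ritz pairs are exact. Let $\lambda$ be an eigenvalue with $|\rho(\lambda)|>|\rho(\lambda_{t+1})|$, and put
\begin{equation}\label{eq:r}
r_\lambda=\frac{|\rho(\lambda_{t+1})|}{|\rho(\lambda)|}<1 .
\end{equation}
Then $\rho(\lambda)\ne0$ and $m\le t<d$. Below, ``almost every'' refers to Lebesgue measure on $\C^{n\times t}$. We use only the analyticity of $\rho$ near the eigenvalues, so the results also cover polynomial filters of a matrix.

\subsection{The rate of convergence}
We first record the rate of the search space. The upper bound is the classical argument for subspace iteration \cite[Theorem 5.2]{Saad}.

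\begin{lemma}\label{lem:sub}
Under (\ref{eq:r}), let $\varepsilon_k=\sin(\K,\W_k)$. Then $\varepsilon_k^{1/k}\to r_\lambda$ for almost every $Y$.
\end{lemma}

\begin{proof}
By Schur's theorem, $M$ has invariant subspaces $\mathcal E_j$ of codimension $j$ on which its eigenvalues are $\lambda_{j+1},\ldots,\lambda_d$. The linear map $Y\mapsto Z$ is onto, so $\spn\{Z\}\oplus\mathcal E_t=\C^d$ for almost every $Y$. Write $X=ZC+E$, with the columns of $E$ in $\mathcal E_t$. Since $\rho(M)^kX=X\rho(M_1)^k$,
\[
X-\rho(M)^kZC\rho(M_1)^{-k}=\rho(M)^kE\rho(M_1)^{-k}.
\]
Hence $\varepsilon_k\le\|E\|\,\|\rho(M)^k|_{\mathcal E_t}\|\,\|\rho(M_1)^{-k}\|$. The spectral radius formula gives $\limsup\varepsilon_k^{1/k}\le r_\lambda$.

For the lower bound we may assume $r_\lambda>0$. Let $O_1$ be an orthonormal basis of $\mathcal E_{t+1}^\perp$. Then $O_1^*M=M'O_1^*$, where $M'$ has the eigenvalues $\lambda_1,\ldots,\lambda_{t+1}$. A unit eigenvector ${\bf w}$ for $\lambda$ does not lie in $\mathcal E_{t+1}$. So the square matrix $O_1^*[{\bf w},Z]$ is nonsingular for almost every $Y$, and there is a vector $g$ with $g^*O_1^*{\bf w}=1$ and $g^*O_1^*Z=0$. The row vector $f_k^*=g^*\rho(M')^{-k}O_1^*$ annihilates $\W_k$, and $f_k^*{\bf w}=\rho(\lambda)^{-k}$. Therefore
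\[
\varepsilon_k\ge\frac{|\rho(\lambda)|^{-k}}{\|g\|\,\|\rho(M')^{-k}\|},
\]
and the spectral radius formula gives $\liminf\varepsilon_k^{1/k}\ge r_\lambda$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $zB-A$ be regular, let $t<d$, and let $|\rho(\lambda)|>|\rho(\lambda_{t+1})|$. For almost every $Y\in\C^{n\times t}$ and all sufficiently large $k$, exactly $m$ Ritz values $\theta_1^{(k)},\ldots,\theta_m^{(k)}$ of the $k$th step lie in the disk $|z-\lambda|<k^{-3}$. Their Ritz subspace $\tilde\K_k$ satisfies
\[
\lim_{k\to\infty}\sin(\K,\tilde\K_k)^{1/k}=r_\lambda .
\]
The residuals of their Ritz pairs and the error of their mean are at most $(r_\lambda+o(1))^k$, and $|\theta_i^{(k)}-\lambda|\le(r_\lambda^{1/\nu}+o(1))^k$.
\end{theorem}

\begin{proof}
Gaussian measure and Lebesgue measure have the same null sets, so let $Y$ be Gaussian. For each $k\ge\max\{k_0,2\}$, apply Theorem~\ref{thm:main} with $\varphi=\rho^k$ and $\delta=k^{-2}$. By the Borel--Cantelli lemma, almost surely all but finitely many of the corresponding events occur.

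Since (\ref{eq:beta}) does not involve the filter, $\beta_k=O(k^2\log^3k)$. By Lemma~\ref{lem:sub}, $\eta_k=\beta_k^\nu\|P\|\varepsilon_k$ satisfies $\eta_k^{1/k}\to r_\lambda<1$. For all large $k$ we thus have
\[
\eta_k\le\beta_k^{-\nu},\qquad\mu\,\eta_k^{1/\nu}<k^{-3}\le8\mu/\beta_k .
\]
The assertions now follow from Theorem~\ref{thm:main} and (\ref{eq:res}).
\end{proof}

\subsection{The stopping criterion}
In \cite[Section 4.2]{YCY}, spurious Ritz values are detected by means of the observation that their residuals lag behind the others. Jia and Liu \cite{JL} point out, for the related Sakurai--Sugiura methods, that tests of this kind lack a theoretical guarantee. The next result supplies an asymptotic one for Algorithm~\ref{alg}.

\begin{corollary}\label{cor:stop}
Let $t<d$, and suppose that $|\rho(\lambda)|>|\rho(\lambda_{t+1})|$ for every eigenvalue $\lambda$ inside $\Gamma$. Let $r$ and $\bar\nu$ be the largest values of $r_\lambda$ and $\nu$ among these eigenvalues. For almost every $Y\in\C^{n\times t}$ and all sufficiently large $k$, the Ritz values inside $\Gamma$ split into two groups.
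\begin{enumerate}
\item[(a)] The first group has $s$ members. They converge to the enclosed eigenvalues, with the correct multiplicities, and their residuals are at most $(r+o(1))^k$.
\item[(b)] Every remaining Ritz pair inside $\Gamma$ has residual at least $c\,k^{-3\bar\nu}$, where $c>0$ depends only on the pencil and on $\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} to each enclosed eigenvalue. For large $k$ the disks of radius $k^{-3}$ are disjoint and lie inside $\Gamma$. This proves (a).

On the closed region bounded by $\Gamma$, the only singularities of $(M-zI)^{-1}$ are poles of order at most $\bar\nu$ at the set $\Lambda$ of enclosed eigenvalues. Hence $\sigma_{\min}(M-zI)\ge c'\min\{1,{\rm dist}(z,\Lambda)\}^{\bar\nu}$ there, for some $c'>0$. The remaining Ritz values are at distance at least $k^{-3}$ from $\Lambda$, so (b) follows from (\ref{eq:res}).
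\end{proof}

Under these hypotheses, Algorithm~\ref{alg} terminates almost surely for every positive tolerance. Moreover, the test $\res<e^{-\sqrt k}$ accepts exactly the first group for all large $k$, and it requires no knowledge of $s$.

\section{Sharpness of the separation bound}
We have not tried to optimize the numerical constant in (\ref{eq:beta}) or the powers of $t$ and $\chi$. The dependence on $n$ and $\delta$, however, cannot be improved in Theorem~\ref{thm:main}(a), apart from the logarithm.

\vspace{2mm}\noindent
\textsc{Example 5.1}: Let $B=I$, $A={\rm diag}(0,2I_h,-2I_h)$, $n=2h+1$ and $t=2$. Let $\Gamma$ be the unit circle, and let $\rho(z)=1/(1+z^q)$ with $q$ even. For $\lambda=0$ we have $m=\nu=1$, $\mu=2$ and $\chi=1$.

The filter acts on ${\bf e}_1^\perp$ as a scalar less than one. For Gaussian $Y$, therefore, $\W_k$ tends to $\spn\{{\bf e}_1,v\}$, where the unit vector $v$ spans $\spn\{Y\}\cap{\bf e}_1^\perp$ and may be taken uniformly distributed on the unit sphere of ${\bf e}_1^\perp$. The limit is almost surely not an invariant subspace. The two Ritz values tend to $0$ and to $\theta=v^*Av=4\xi-2$, where $\xi$ has the ${\rm Beta}(h,h)$ distribution.

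The density of $\xi$ at $1/2+x$ is
\[
2h\binom{2h}h4^{-h}(1-4x^2)^{h-1}\ge\sqrt h\,(1-4hx^2).
\]
For $\delta\le1/4$ it follows that $\Prob(|\theta|<4\delta/\sqrt h)\ge3\delta/2$. So for all large $k$, with probability greater than $\delta$, both Ritz values have modulus below $4\delta/\sqrt h$. Meanwhile $\varepsilon_k\to0$ almost surely. Any constant $\beta$ for which Theorem~\ref{thm:main}(a) holds for all $k$ must therefore satisfy
\[
\beta\ge\frac{4\sqrt h}\delta=\frac{2\sqrt{2(n-1)}}\delta .
\]
The example also shows that a spurious Ritz value can remain inside $\Gamma$ forever. Theorem~\ref{thm:ycy} therefore does not carry over literally to $t>s$.

\section{Conclusions}
The exactness theorem of Yin, Chan and Yeung extends, with explicit error bounds, to inexact contour integrals and oversized search spaces, provided that the starting matrix is complex Gaussian. In exact arithmetic, the computed Ritz subspace of each eigenvalue with $|\rho(\lambda)|>|\rho(\lambda_{t+1})|$ converges at the same geometric rate as the search space, whatever the Jordan structure and whatever ties occur among the filter values. A real starting matrix does not give this guarantee. Rounding errors and inexact linear solves destroy the commutation on which Lemma~\ref{lem:key} rests, and they are not covered here.

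\end{document}
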